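# Iterating the Improvement of a Graph Bipartition: A Sharp Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Patkar and Narayanan improves the ratioCut of a bipartition by computing the Principal Sequences of the cut function on its two blocks. We ask how many times it must be applied to its own output before it finds nothing more. Consider connected graphs with positive weights and at most $n$ vertices, whose total vertex weight is at most $W$ times the smallest. Put $K=\lceil\log_2\log_n W\rceil$. We prove that, with the best choice among the outputs, the worst-case number of rounds is $n^{(1+o(1))K}$, provided $K\to\infty$ and $K=n^{o(1)}$. For $W=2^n$ this is $n^{(1+o(1))\log_2 n}$. Simple rules for choosing the output achieve the upper bound. The lower bound comes from graphs on which every round has exactly one output. The same estimate holds for iterating the cut improvement algorithm of Andersen and Lang.

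## 1 Introduction

A circuit or graph is usually partitioned in two stages. A fast heuristic proposes a bipartition, and a second procedure improves it. Patkar and Narayanan [14] gave an improvement procedure that moves whole subsets of a block, found by submodular function minimization. Their procedure runs in polynomial time, and each of its outputs has a smaller ratioCut than the input. They also prove a performance guarantee for the case in which it produces no output.

An output need not be in this final condition. Shrinking one block enlarges the other, which may then contain a better subset. Vertices can thus cross the cut many times, and the following question arises.

**Problem 1** *How many times must the procedure be applied before it has no output?*

Let $G(V,E,w_v,w_e)$ be a connected undirected graph with positive vertex and edge weights. We write $w=w_v$ and $\bar X=V-X$, and $c(X)$ denotes the weight of the edges between $X$ and $\bar X$. The ratioCut of $X$ is $c(X)/(w(X)w(\bar X))$. The *spread* of $G$ is $w(V)/\min_v w(v)$. Suppose that $G$ has at most $n$ vertices and spread at most $W$, where $W\ge n\ge2$, and put
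$$K=\lceil\log_2\log_n W\rceil .$$

We show that $O(n^8\log n\cdot(n+3)^K)$ rounds suffice, whatever the edge weights, if every round shrinks a block far enough (Theorem 7). The rule used in the experiments of [14] does so. We then construct graphs on which a long sequence of rounds is forced (Theorem 13). The two bounds agree up to a factor $1+o(1)$ in the exponent when $K\to\infty$ and $K=n^{o(1)}$ (Corollary 14). In particular, no way of choosing among the outputs makes the iteration polynomial in the length of the input.

Earlier work bounds the cost of a single round. Parametric flows [3] compute a Principal Sequence, and Radzik [16] bounds the number of Newton steps for one ratio problem. The MQI method of Lang and Rao [8] finds a subset of least ratio inside one block. The Improve method of Andersen and Lang [1] moves vertices in both directions. Fountoulakis et al. [2] survey these methods and bound the number of flow computations for a fixed reference set. In Problem 1 the reference set changes in every round.

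Related iterations occur as nonlinear power methods for balanced cuts, for which monotonicity and convergence of subsequences are known [4,9]. A block in which the procedure finds nothing is a calibrable set in the language of [11].

The classical local searches behave differently. Kernighan–Lin is PLS-complete [6], and so is ratioCut under single vertex moves, where an initial solution can be exponentially far from every local optimum [10]. We know of no earlier quasi-polynomial upper bound or superpolynomial lower bound for the iterations studied here.

Our upper bound compares a stability inequality with a dissipation inequality. This pairing is familiar from the theory of rate-independent systems [12]. Our lower bound uses three standard devices for representing functions by cuts: quadratic functions as networks [15], chains for integer variables [5], and auxiliary vertices for terms of higher degree [7].

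## 2 Preliminaries and Notation

For $\emptyset\ne X\subsetneq V$ put
$$a(X)=\frac{c(X)}{w(X)},\qquad b(X)=a(\bar X).$$
We use the submodularity of $c$ in the form
$$c(Y)\ge c(Y\cap X)+c(Y\cup X)-c(X).\tag{1}$$

For each real $\lambda$, the function $c-\lambda w$ has a smallest and a largest minimizer among the subsets of $X$. As $\lambda$ varies, these sets form a chain from $\emptyset$ to $X$, the **Principal Sequence** of $X$ (see [13,14]). Its smallest nonempty member is the largest subset of $X$ that minimizes $a(\cdot)$. The sequence is *trivial*, that is, equal to $\emptyset\subset X$, exactly when $c(Y)\ge a(X)w(Y)$ for all $Y\subseteq X$.

Given $(X,\bar X)$, the algorithm of [14] computes both Principal Sequences. It outputs the following bipartitions, whenever they differ from the given one:

1. $(Y,\bar Y)$, for each nonempty member $Y$ of either sequence;
2. a minimum cut separating each pair of nonempty members, one from each sequence.

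**Definition 2** *A* **round** *replaces the bipartition by one of these outputs. A bipartition is* **terminal** *if there is no output, that is, if both sequences are trivial. A round is* **deep** *if it replaces a block $X$ by a nonempty proper member of its Principal Sequence that minimizes $c-\lambda w$ over the subsets of $X$ for some $\lambda\le a(X)$.*

Every bipartition that is not terminal admits a deep round. One can take the smallest nonempty member of a nontrivial sequence, which is an MQI step. One can also take the largest minimizer for $\lambda=a(X)$, which is the rule implemented in [14].

For the method of Andersen and Lang, put
$$\sigma_X(Y)=\frac{w(Y\cap X)}{w(X)}-\frac{w(Y-X)}{w(\bar X)} .$$
Note that $\sigma_X(X)=1$ and $\sigma_{\bar X}(\bar Y)=\sigma_X(Y)$.

**Definition 3** *Let $\kappa\,c(X)$ be the minimum of $c(Y)/\sigma_X(Y)$ over the sets with $\sigma_X(Y)>0$. If $\kappa<1$, an* **Improve round** *replaces $X$ by a minimizer.*

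## 3 An Upper Bound on the Number of Rounds

### 3.1 Some Properties of a Round

We follow one block $X$ through the rounds. Shrinking $\bar X$ is regarded as enlarging $X$. We call $X$ **$(\lambda,\nu)$-stable** if
$$c(Y)\ge c(X)-\lambda w(X-Y)-\nu w(Y-X)\qquad\text{for all }Y\subseteq V.$$
By (1), it suffices to check this for subsets and supersets of $X$.

**Definition 4** *Let $X_0,\dots,X_T$ be nonempty proper subsets of $V$, consecutive ones being distinct. Write $a_t,b_t,c_t$ for $a(X_t),b(X_t),c(X_t)$. The sequence is a* **descent** *if*

- *(D1) $a_t$ and $b_t$ are nonincreasing;*
- *(D2) $c_{t-1}-c_t\ge a_t\,w(X_{t-1}-X_t)+b_t\,w(X_t-X_{t-1})$;*
- *(D3) $X_t$ is $(a_{t-2},b_{t-2})$-stable for $t\ge2$.*

In a sequence of deep rounds, a *phase* is a maximal run of rounds that shrink the same block. A phase has fewer than $n$ rounds.

**Lemma 5** *A sequence of Improve rounds is a descent. In a sequence of deep rounds, the initial set and the sets at the ends of the phases form a descent.*

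**(Proof of Lemma 5:)** Let an Improve round take $X$ to $X'$, and write $a=a(X)$, $b=b(X)$. For every $Y$,
$$c(Y)\ge\kappa\big(a\,w(Y\cap X)-b\,w(Y-X)\big),$$
with equality for $Y=X'$. The equality gives $a(X')\le\kappa a$, and by symmetry $b(X')\le\kappa b$. Subtracting the equality from the inequality shows that $X'$ is $(\kappa a,\kappa b)$-stable. Taking $Y=X$ gives
$$c(X)-c(X')\ge\kappa a\,w(X-X')+\kappa b\,w(X'-X).$$
These facts imply (D1)–(D3).

Now let a deep round with parameter $\lambda$ take $X$ to $X'\subset X$. Comparison with $\emptyset$ gives $0<a(X')\le\lambda\le a(X)$. Hence $c(X)-c(X')\ge a(X)w(X-X')$ and $b(X')\le b(X)$. Summing over a phase yields (D1) and (D2).

By its minimality, $X'$ satisfies the stability inequality for subsets, with parameter $a(X)$. Suppose that $X$ satisfies the inequality for supersets with parameter $\nu$. For $Y\supseteq X'$ we have $X'\subseteq Y\cap X\subseteq X$, so $c(Y\cap X)\ge c(X')$. Then (1) gives
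$$c(Y)\ge c(X')-\nu w(Y-X)\ge c(X')-\nu w(Y-X').$$
So each phase establishes one of the two inequalities and preserves the other. Phases alternate between the blocks, and (D3) follows. $\square$

### 3.2 Counting the Rounds

An *epoch* of a descent is a maximal interval of indices on which $\lfloor\log_2a_t\rfloor$ and $\lfloor\log_2b_t\rfloor$ are constant. Merge parallel edges. Then $a(X)$ is within a factor $n^2$ of $w_e(e)/w(v)$, where $e$ is the heaviest edge of the cut and $v$ is the heaviest vertex of $X$. There are at most $n^3$ pairs $(e,v)$, so by (D1) there are $O(n^3\log n)$ epochs.

Fix an epoch $[t_0,t_1]$. By symmetry assume that $w(X_{t_0})\le w(\bar X_{t_0})$. Scale the vertex and edge weights so that $w(X_{t_0})=c_{t_0}=1$. Since $w(X_t)=w(V)b_t/(a_t+b_t)$, throughout the epoch we have
$$\tfrac12<a_t\le1,\qquad b_t\le1,\qquad \tfrac12\le w(X_t)\le2,\qquad w(\bar X_t)\ge\tfrac12 .$$

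Let $m_t=w(X_{t-1}\triangle X_t)$ be the weight moved in step $t$. By (D2), the total weight moved out of $X$ during the epoch is at most $2$. The total moved in exceeds this by at most $1$. Thus
$$\sum_{t_0<t\le t_1}m_t\le5.\tag{2}$$

For $s\le t$, let $m^-$ and $m^+$ be the total weights moved out and in during steps $s+1,\dots,t$. Put
$$D^-=w(X_s-X_t),\qquad D^+=w(X_t-X_s),\qquad J=m^--D^-=m^+-D^+ .$$
Let $m=m^-+m^+$ and $D=D^-+D^+$, so that $m=D+2J$. Any vertex that moves twice in these steps has weight at most $J$. The next lemma says that $J$ is of second order in the weight moved.

**Lemma 6** *If $t_0+4\le s\le t\le t_1$, then $J\le8\,(m_{s-1}+m_s+m)\,D$.*

**(Proof of Lemma 6:)** For $t_0+3\le u\le t_1$, the set $X_{u-1}$ is $(1,1)$-stable by (D3). So $c_{u-1}-c_u\le m_u$, and
$$a_{u-1}-a_u=\frac{c_{u-1}-c_u+a_u\big(w(X_u)-w(X_{u-1})\big)}{w(X_{u-1})}\le4m_u .$$
In the same way $b_{u-1}-b_u\le4m_u$. By (D1), (D2) and the stability of $X_s$,
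$$a_t(D^-+J)+b_t(D^++J)\le c_s-c_t\le a_{s-2}D^-+b_{s-2}D^+ .$$
Hence $(a_t+b_t)J\le4(m_{s-1}+m_s+m)D$, and $a_t>\frac12$ finishes the proof. $\square$

**Theorem 7** *Let $G$ be connected, with positive weights, at most $n$ vertices and spread at most $W\ge n$. Every sequence of deep rounds, and every sequence of Improve rounds, has length $O(n^8\log n\cdot(n+3)^K)$.*

**(Proof of Theorem 7:)** In a fixed epoch, let $h(\tau)$ count the steps $t\in[t_0+3,t_1]$ with $m_t>\tau$. We claim that, for $\tau\le1/(32n)$,
$$h(32n^3\tau^2)+1\le(n+3)\big(h(\tau)+1\big).\tag{3}$$

The steps with $m_t\le\tau$ form at most $h(\tau)+1$ runs of consecutive steps. Take a run with at least two steps, and apply Lemma 6 with $s$ its second step and $t$ its last. Every vertex moved in the run has weight at most $\tau$, so $D\le n\tau$. Therefore
$$m\le n\tau+16n\tau(2\tau+m)\le(n+1)\tau+m/2 .$$
This gives $m\le2(n+1)\tau$, and then $J\le32n^2\tau^2$.

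A step that moves more than $32n^3\tau^2$ moves a vertex heavier than $J$. That vertex moves only once in steps $s+1,\dots,t$. So the run has at most $n+2$ such steps, which proves (3).

Put $\tau_i=n^{-2^i}/(32n^3)$, so that $\tau_{i+1}=32n^3\tau_i^2$. By (2), $h(\tau_0)\le160n^4$. Every step moves weight at least $w(V)/W>\tau_K$. By (3), the epoch has $O(n^4(n+3)^K)$ steps. Multiply by the number of epochs and by the length of a phase, and use Lemma 5. $\square$

## 4 A Graph on Which Every Round Is Forced

Lemma 6 suggests a counter whose digits have weights that are repeatedly squared. The difficulty is that each move must become profitable just as $a(X)$ or $b(X)$ falls past its average gain. These ratios depend on all the digits, and must be predicted to the precision of the lightest one. We arrange that, between increments, $w(X)=x$ and $c(X)=\varphi(x)$, where
$$\varphi(x)=x^2(1-x).$$
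With $w(V)=1$, the two ratios are then the polynomials
$$\alpha(x)=x(1-x),\qquad\beta(x)=x^2,$$
which a small graph can represent exactly.

Fix integers $1\le k\le d$ with $d$ large. In this section $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$, uniformly in everything else. For the *levels* $j=1,\dots,k$ put
$$\varepsilon=d^{-20},\qquad\eta_1=\varepsilon,\qquad\eta_{j+1}=\varepsilon\eta_j^2,\qquad\Lambda_j=2d\sum_{\ell>j}\eta_\ell=o(\eta_j^2).$$
Levels with a smaller index are called *heavier*.

### 4.1 The Counter

A *state* $Z$ consists of counts $p_j,q_j,r_j,s_j\in\{0,\dots,d\}$, of *types* $P,Q,R,S$, for each level $j$. Raising the count of type $U$ at level $j$ from $i-1$ to $i$ is called *advancing the token* $(U,j,i)$. Lowering it again is called *retracting* the token. Advancing a $P$ or $R$ token will take vertices out of $X$, and advancing a $Q$ or $S$ token will bring vertices in.

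The *position* of the token $(U,j,i)$ in the state $Z$ is
$$\xi=\frac14-2\sum_{\ell<j}\eta_\ell r_\ell-2\eta_j(i-1)=\frac14-o(1).$$
The token has a mass $\mu^U$ and a gain $g^U=\mu^U\theta^U$, given by
$$\mu^P=\mu^R=2(1-\xi)\eta_j,\qquad\mu^Q=\mu^S=(1-2\xi)\eta_j,$$
$$\theta^P=\alpha(\xi-\Lambda_j)+\varepsilon\eta_k,\qquad\theta^Q=\beta(\xi)-\frac{\eta_j}4,\qquad\theta^R=\alpha(\xi)-\frac{\eta_j}3,$$
$$g^S=\varphi(\xi)-\varphi(\xi-2\eta_j)-g^P-g^Q-g^R .$$
Each gain is a polynomial in $\xi$ of degree at most three, with coefficients $O(\eta_j)$.

We have $\mu^P\alpha(\xi)+\mu^Q\beta(\xi)=\eta_j\varphi'(\xi)$ and $\varphi''(\xi)=\frac12+o(1)$. Taylor's formula then gives $g^S=\mu^S\beta(\xi)-(1-\frac18-\frac12+o(1))\eta_j^2$, that is,
$$\theta^S=\beta(\xi)-\big(\tfrac34+o(1)\big)\eta_j .$$
In particular, every token of level $j$ has $\eta_j/2\le\mu\le2\eta_j$ and $1/20\le\theta\le1/5$.

Two signals will reset the lighter levels:
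$$A_j=\sum_{\ell<j}(q_\ell-r_\ell),\qquad B_j=\sum_{\ell<j}(r_\ell-s_\ell).$$
With sums taken over the advanced tokens of level $j$, define
$$C_j=-\sum g+\eta_j\big(A_j(p_j+r_j)+B_j(q_j+s_j)\big),\qquad M_j=\sum_{Q,S}\mu-\sum_{P,R}\mu,$$
$$C=\varphi(\tfrac14)+\sum_jC_j,\qquad M=\tfrac14+\sum_jM_j .$$

Two properties will be used repeatedly. First, $C_j$ and $M_j$ do not depend on the lighter levels, nor on $p_\ell$ for $\ell<j$. Second, in every state,
$$\sum_{\ell>j}\big(|C_\ell|+|M_\ell|\big)=O(d^3\eta_{j+1})=o(\eta_j^2).\tag{4}$$

A *rest state* has $p_j=q_j=r_j=s_j=N_j$ for all $j$. Its signals vanish and the sums telescope, so
$$M=\frac14-2\sum_j\eta_jN_j,\qquad C=\varphi(M).$$

We run through the rest states by counting in base $d+1$ from $(0,\dots,0)$ to $(d,\dots,d)$. An *increment at level $j$* starts with $N_j=i-1<d$ and $N_\ell=d$ for all $\ell>j$. It consists of the following four *moves*. The last column gives the signals at the levels $\ell>j$ after the move. The signals at the levels $\ell\le j$ remain zero.

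| Move | Action | Signals for $\ell>j$ |
|---|---|---|
| $P$ | set $p_j=i$ | $A_\ell=B_\ell=0$ |
| $Q$ | set $q_j=i$, and $p_\ell=r_\ell=0$ for all $\ell>j$ | $A_\ell\ge1,\ B_\ell\le0$ |
| $R$ | set $r_j=i$, and $q_\ell=s_\ell=0$ for all $\ell>j$ | $A_\ell=0,\ B_\ell=1$ |
| $S$ | set $s_j=i$ | $A_\ell=B_\ell=0$ |

There are $4((d+1)^k-1)\ge d^k$ moves in all.

### 4.2 Constructing the Required Graph

Describe a state by the vector $z$ with coordinates
$$z_j^P=d-p_j,\qquad z_j^Q=q_j,\qquad z_j^R=d-r_j,\qquad z_j^S=s_j .$$
The moves $P,R$ decrease $z$, and the moves $Q,S$ increase it.

**Proposition 8** *There is a connected graph with $O(k^4d)$ vertices, total vertex weight $1$ and spread at most $d^{20\cdot2^k}$, with the following properties. It has two vertices $v_0,v_1$, called anchors, of weights $\frac14+o(1)$ and $\frac34+o(1)$. To each state $Z$ corresponds a set $X(Z)$, and:*

1. *$c(X(Z))=C(Z)$ and $w(X(Z))=M(Z)$.*
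2. *Inclusion of these sets is the coordinatewise order on $z$. The smallest set is $\{v_0\}$ and the largest is $V-\{v_1\}$.*
3. *If $X(Z')\subseteq X(Z)$ and $|\lambda|\le1$, then every minimizer of $c-\lambda w$ among the sets between these two corresponds to a state.*
4. *If $Y$ contains neither anchor, then $c(Y)\ge w(Y)$.*

*After scaling, all weights are integers of $O(2^k\log d)$ bits.*

**(Proof of Proposition 8:)**

*Expansion.* The signal terms of $C$ form a quadratic polynomial in $z$ whose mixed coefficients are nonpositive. For $\ell<j$ and every type $U$, the coefficient of $z_\ell^Rz_j^U$ is $-\eta_j$.

The sum of the gains, or of the masses, of the advanced tokens of type $U$ at level $j$ is a polynomial of degree at most four in $z_j^U,z_1^R,\dots,z_{j-1}^R$. Separate the part that depends on $z_j^U$ alone. When $z_j^U$ grows by one, this part changes $C$ by $O(\eta_j)$ and increases $M$ by an amount in $[\eta_j/2,2\eta_j]$.

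Each of the other $O(k^3)$ monomials contains some $z_\ell^R$, which carries a factor $\eta_\ell\le\varepsilon$. Its coefficient is therefore $O(d^4\varepsilon\eta_j)$. To each such monomial apply the identity
$$y_1\cdots y_m=\frac1{m!}\sum_{I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\Big(\sum_{i\in I}y_i\Big)^m,$$
in which variables may be repeated.

We obtain, for each level $j$, a list of $O(k^3)$ linear forms $L$. Each is a sum of at most four variables from $z_j^U,z_1^R,\dots,z_{j-1}^R$, for some $U$. The form $L$ contributes $e_L(L)$ to $C$ and $f_L(L)$ to $M$. Here $e_L(0)=f_L(0)=0$, and on $\{0,\dots,4d\}$ the increments of $e_L$ and $f_L$ are at most
$$\rho_j=d^8\varepsilon\eta_j=d^{-12}\eta_j$$
in absolute value.

*Gates.* We build a quadratic function $H$ of the indicator variables of the vertices other than the anchors. For each form $L$ of level $j$ and each integer $1\le t\le\max L$, introduce a *gate* vertex with indicator $y$. Its weight is
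$$f_L(t)-f_L(t-1)+2\rho_j\in[\rho_j,3\rho_j],$$
and its term in $H$ is
$$y\,\Big(20\rho_j\big(t-\tfrac12-L\big)+e_L(t)-e_L(t-1)\Big).$$
The bracket is at most $-9\rho_j$ if $L\ge t$, and at least $9\rho_j$ otherwise. So for $|\lambda|\le1$, the *correct* value of the gate, namely $y=1$ exactly when $L\ge t$, is strictly best for $H-\lambda w$.

With correct values, the gates of $L$ contribute $e_L(L)-10\rho_jL^2$ to $H$ and $f_L(L)+2\rho_jL$ to the weight. To compensate, add $10\rho_jL^2$ to $H$ and subtract $2\rho_jL$ from the one-variable parts of $M$. Include in $H$ also the signal terms and the one-variable parts of $C$.

The compensation changes a coefficient of $z_\ell^Rz_j^U$, $\ell<j$, by $O(k^3\rho_j)=o(\eta_j)$, and creates no other mixed terms. So all mixed coefficients remain nonpositive. The one-variable parts of $M$ now have increments in $[\eta_j/3,2\eta_j]$.

*Chains.* Represent each variable $z$ of level $j$ by a *chain* of $d$ vertices with indicators $x_1,\dots,x_d$. In mixed terms and in gates, replace $z$ by $\sum x_i$. Replace a one-variable function $e(z)$ by $e(0)+\sum_i(e(i)-e(i-1))x_i$. The $i$th vertex of the chain receives as weight the $i$th increment of the corresponding part of $M$. Finally, add to $H$ the penalty
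$$d^4\eta_j\sum_{i<d}x_{i+1}(1-x_i).$$

Let $X(Z)$ consist of $v_0$, the first $z$ vertices of each chain, and the gates whose correct value is $1$. Choose the constant term of $H$ and the weight of $v_0$ to be the values of $C$ and $M$ at $z=0$. Then $H=C$ and $w=M$ on all the sets $X(Z)$. Give $v_1$ the weight needed to make $w(V)=1$. The other vertices have total weight $o(1)$. Property (2) holds because correct gate values are monotone in $z$.

Apart from the penalty, switching one chain vertex of level $j$ changes $H-\lambda w$ by $O(d^2\eta_j)$. Suppose that a set between $X(Z')$ and $X(Z)$ does not meet some chain in an initial segment. Delete the vertices of that chain beyond the first gap. The set stays in the interval, and $H-\lambda w$ falls by at least $d^4\eta_j-O(d^3\eta_j)>0$. If all chains are met in initial segments, correcting a wrong gate also stays in the interval and lowers $H-\lambda w$. This proves (3) for $H-\lambda w$.

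*Edges.* Every quadratic term of $H$ has the form $-\gamma xx'$ with $\gamma\ge0$. Since
$$-\gamma xx'=\tfrac\gamma2|x-x'|-\tfrac\gamma2(x+x'),$$
it is represented by an edge together with linear terms. Up to a constant, each linear term is represented by an edge to $v_0$ or to $v_1$. In addition, join every other vertex $v$ to both anchors by edges of weight $w(v)$. This gives (4), and adds a constant to every cut that separates the anchors.

The nonconstant coefficients of $H$ have absolute sum $o(1)$. So the constant that remains is $\varphi(\frac14)+o(1)>0$, and we make it the weight of the edge $v_0v_1$. Now $c=H$ on all sets that contain $v_0$ and not $v_1$.

There are $4kd$ chain vertices and $O(k^4d)$ gates. Every vertex has weight at least $\varepsilon\eta_k=\varepsilon^{2^k}$. All weights are less than $1$ and have a common denominator of size $d^{O(2^k)}$. $\square$

### 4.3 Justification of the Construction

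We identify a state with its set. The *average gain* of a move from $X$ to $X'$ is $(c(X)-c(X'))/w(X\triangle X')$. We first compute the ratios along an increment.

**Lemma 9** *In an increment at level $j$, let $\xi$ be the position of the tokens $(U,j,i)$, and write $\eta=\eta_j$, $\alpha=\alpha(\xi)$, $\beta=\beta(\xi)$. The following values hold up to $o(\eta)$.*

| State | $a$ | $b$ | Average gain of the next move |
|---|---|---|---|
| before $P$ | $\alpha$ | $\beta$ | $\alpha$ |
| after $P$ | $\alpha$ | $\beta-\eta/2$ | $\beta-\eta/4$ |
| after $Q$ | $\alpha-\eta/2$ | $\beta-\eta/2$ | $\alpha-\eta/3$ |
| after $R$ | $\alpha-\eta/2$ | $\beta-\eta$ | $\beta-3\eta/4$ |
| after $S$ | $\alpha-\eta$ | $\beta-\eta$ | |

*The average gain of each move strictly exceeds the ratio $c/w$ of the block that it shrinks. This ratio decreases strictly, by $o(\eta_j)$, and by $o(\eta_k)$ in the move $P$.*

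**(Proof of Lemma 9:)** The increment starts at a rest state of weight $\xi-\Lambda_j$. The move $P$ does not affect the lighter levels, so its average gain is exactly $\theta^P=a+\varepsilon\eta_k$. By (4), each move $U$ has weight $\mu^U+o(\eta^2)$ and average gain $\theta^U+o(\eta)$.

A move of weight $m$ and average gain $\theta$ from $X$ to $X'\subset X$ lowers $a$ and $b$ by
$$\frac{m(\theta-a)}{w(X')}\qquad\text{and}\qquad\frac{m(\theta+b)}{w(\bar X')}$$
respectively. The formulas for the other direction are symmetric. Up to $o(1)$ we have $w(X)=\frac14$, $a=\frac3{16}$, $b=\frac1{16}$, $\mu^P/\eta=\frac32$ and $\mu^Q/\eta=\frac12$. Substituting these values for the four moves in turn gives all the assertions. $\square$

To compare a state $Z$ with a state $Z'$ under $F=C-\lambda M$, consider the tokens that must be advanced or retracted to pass from $Z$ to $Z'$. The *price* of such a token of level $\ell$ is the change it causes in $C_\ell-\lambda M_\ell$ when the heavier levels are held as in $Z$. The price of advancing a token is
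$$\mu(\lambda-\theta)+\eta_\ell A_\ell\quad\text{for }P,R,\qquad\qquad-\mu(\lambda+\theta)+\eta_\ell B_\ell\quad\text{for }Q,S.\tag{5}$$
The price of retracting it is the negative of this.

**Lemma 10** *Let $Z'\ne Z$ and $|\lambda|\le1$. Suppose that every $P$ token involved has positive price, and that every other token involved, of level $\ell$, has price at least $\eta_\ell^2/20$. Then $F(Z')>F(Z)$.*

**(Proof of Lemma 10:)** Let $\ell$ be the heaviest level at which the states differ in a count of type $Q$, $R$ or $S$. No level depends on the heavier $P$ counts. So for $j\le\ell$, the actual change in $C_j-\lambda M_j$ is the sum of the prices at level $j$. These changes total at least $\eta_\ell^2/20$. By (4), the lighter levels change $F$ by $o(\eta_\ell^2)$. If there is no such $\ell$, then $F(Z')-F(Z)$ is a sum of positive prices. $\square$

The next lemma shows, with room to spare, that the block just shrunk cannot be shrunk again.

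**Lemma 11** *(a) Let $X$ be reached by a move $P$ or $R$ at level $j$, and let $a(X)-\eta_j/10\le\lambda\le1$. Then $X$ is the unique minimizer of $c-\lambda w$ among its subsets that contain $v_0$.*

*(b) Let $X$ be reached by a move $Q$ at level $j$, and let $b(X)-\eta_j/10\le\lambda\le1$. Alternatively, let $X$ be a rest state, and let $b(X)-\eta_k/10\le\lambda\le1$. Then $X$ is the unique minimizer of $c+\lambda w$ among its supersets that avoid $v_1$.*

**(Proof of Lemma 11:)** By Proposition 8(3) we need only compare states, and we use Lemma 10. In (a) the available operations are advancing $P,R$ tokens and retracting $Q,S$ tokens. In (b) they are advancing $Q,S$ tokens and retracting $P,R$ tokens.

By the table of Section 4.1, the signal that enters the price of an available operation is always zero. Indeed, after $R$ there are no lighter $Q,S$ tokens to retract, and after $Q$ no operation of (b) is available at the lighter levels. So by (5), a retraction at level $\ell$ has price $\mu(\lambda+\theta)\ge\eta_\ell/40$, and an advance has price $\mu(\lambda-\theta)$. It suffices to show that $\lambda>\theta$ for available $P$ tokens, and that $\lambda-\theta\ge\eta_\ell/8$ for the others.

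Let $(N_\ell)$ be the rest state that ends the current increment, or $X$ itself if $X$ is a rest state. Let $x$ be its weight. There are two exceptional tokens: $(R,j,i)$ after the move $P$, and $(S,j,i)$ after the move $Q$. By Lemma 9, for these tokens $\lambda-\theta$ is at least
$$\big(\tfrac13-\tfrac1{10}-o(1)\big)\eta_j\qquad\text{and}\qquad\big(\tfrac14-\tfrac1{10}-o(1)\big)\eta_j$$
respectively. Both exceed $\eta_j/8$.

Every other token available for advancing, at level $\ell$, has index greater than $N_\ell$. Moreover, the $R$ counts of the levels heavier than $\ell$ already have their values in $(N_\ell)$. Its position is therefore at most $x+\Lambda_\ell$. Near $\frac14$, both $\alpha$ and $\beta$ are increasing with slope less than $1$. Hence
$$\theta^P\le\alpha(x)+\varepsilon\eta_k,\qquad\theta^R\le\alpha(x)+\Lambda_\ell-\frac{\eta_\ell}3,\qquad\theta^Q,\theta^S\le\beta(x)+\Lambda_\ell-\frac{\eta_\ell}4 .$$
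By Lemma 9, $\lambda\ge\alpha(x)+\eta_j/3$ in (a), and $\lambda\ge\beta(x)-\eta_k/10$ in (b). The required inequalities follow. $\square$

We also need to know that a move cannot stop partway.

**Lemma 12** *Let a move take $X$ to $X'$ with average gain $\theta^*$. Every set $Y$ between $X$ and $X'$ satisfies $c(Y)\ge c(X')+\theta^*w(Y\triangle X')$.*

**(Proof of Lemma 12:)** Put $F=c-\theta^*w$ for the moves $P,R$, and $F=c+\theta^*w$ for the moves $Q,S$. Then $F(X)=F(X')$, and we must show that this is the minimum of $F$ on the interval. Again only states need to be considered. For $P$ and $S$ there is no intermediate state.

For $Q$ and $R$, an intermediate state agrees at level $j$ with either $X$ or $X'$.

If it agrees with $X$, it arises from $X$ by retracting lighter tokens. The relevant signal is $A_\ell=0$ for the move $Q$ and $B_\ell\le0$ for the move $R$. So each price is at least $\mu(\theta^*+\theta)\ge\eta_\ell/20$.

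If it agrees with $X'$, it arises from $X'$ by advancing lighter tokens. The relevant signal is now at least $1$. So each price is at least $\eta_\ell-\mu(\theta^*+\theta)\ge\eta_\ell/5$.

Lemma 10 applies in both cases. $\square$

**Theorem 13** *For all sufficiently large $d$ and all $1\le k\le d$, there is a connected graph with $O(k^4d)$ vertices, spread at most $d^{20\cdot2^k}$ and positive integer weights of $O(2^k\log d)$ bits, together with an initial bipartition, such that the algorithm of [14] has exactly one output in each of the first $d^k$ rounds. Starting from this bipartition, Improve rounds are also uniquely determined for $d^k$ rounds, and produce the same sequence.*

**(Proof of Theorem 13:)** Take the graph of Proposition 8 and start at the rest state $(0,\dots,0)$. We show that each round performs the next move of the counter. Suppose that this move shrinks the block $V_1$ to $V_1'$, with average gain $\theta^*$, and let $V_2$ be the other block.

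Apply Lemma 11 before and after the move, and use Proposition 8(4) for subsets that contain no anchor. This gives
$$c(Y)\ge a(V_2)w(Y)\quad(Y\subseteq V_2),\qquad c(Y)\ge a(V_1')w(Y)\quad(Y\subseteq V_1'),$$
with equality only for the empty set and the whole block. In particular, the Principal Sequence of $V_2$ is trivial.

By (1) and Lemma 12, every $Y\subseteq V_1$ satisfies
$$c(Y)\ge a(V_1')\,w(Y\cap V_1')+\theta^*w(Y-V_1').\tag{6}$$
Equality holds for $\emptyset$, $V_1'$ and $V_1$, and $\theta^*>a(V_1')$ by Lemma 9. So the unique minimizer of $c-\lambda w$ is $\emptyset$ for $\lambda<a(V_1')$, is $V_1'$ for $a(V_1')<\lambda<\theta^*$, and is $V_1$ for $\lambda>\theta^*$. The Principal Sequence of $V_1$ is thus $\emptyset\subset V_1'\subset V_1$. By Lemma 12, the only minimum cut separating $V_1'$ from $V_2$ is the cut of $V_1'$. Hence this is the only output.

For Improve, put $\kappa=a(V_1')/a(V_1)<1$ and $\lambda=\kappa\,a(V_2)$. By Lemma 9, $a(V_2)-\lambda$ is $o(\eta_j)$, and it is $o(\eta_k)$ if the move is $P$. So Lemma 11 applies to the current state with this $\lambda$.

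Let $Y$ contain the anchor of $V_1$ and not that of $V_2$. By (1), (6) and Lemma 11,
$$c(Y)\ge a(V_1')\,w(Y\cap V_1)-\lambda\,w(Y-V_1)=\kappa\,c(V_1)\,\sigma_{V_1}(Y),$$
with equality exactly when $Y=V_1'$.

If a nonempty $Y$ contains neither anchor, then
$$c(Y)\ge w(Y)>a(V_1)w(Y\cap V_1)\ge c(V_1)\sigma_{V_1}(Y).$$
If $Y\ne V$ contains both anchors, the same argument applies to $\bar Y$ and $V_2$. If $Y$ contains only the anchor of $V_2$, then $\sigma_{V_1}(Y)<0$. Hence $V_1'$ is the unique minimizer in Definition 3. $\square$

## 5 The Worst-Case Number of Rounds

Consider all connected, positively weighted graphs with at most $n$ vertices and spread at most $W$, and all initial bipartitions. Let $T(n,W)$ be the maximum, over these, of the *least* number of rounds needed to reach a terminal bipartition.

**Corollary 14** *Let $n\to\infty$, and suppose that $K=\lceil\log_2\log_nW\rceil$ satisfies $K\to\infty$ and $K=n^{o(1)}$. Then*
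$$T(n,W)=n^{(1+o(1))K}.$$
*The greatest length of a sequence of deep rounds, and the greatest length of a sequence of Improve rounds, satisfy the same estimate. The lower bounds are attained with integer weights of $O(\log W)$ bits.*

**(Proof of Corollary 14:)** Deep rounds can be continued until the bipartition is terminal, so Theorem 7 gives all three upper bounds.

For the lower bounds, apply Theorem 13 with $k=K-6$ and $d=\lfloor\gamma n/k^4\rfloor$, where $\gamma>0$ is a small absolute constant. Then $d=n^{1-o(1)}\ge k$, and the graph has at most $n$ vertices. Since $2^k\le(\log_nW)/32$, its spread is at most $W$. The number of forced rounds is at least $d^k=n^{(1-o(1))K}$. These rounds are deep, since a deep round exists whenever there is an output. $\square$

Taking $k=d$ in Theorem 13 shows that the dependence on the weights cannot be removed. With unrestricted weights, $\exp(\Omega(n^{1/5}\log n))$ rounds can be forced.

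## 6 Conclusion

Repeated improvement by Principal Sequences, and repeated use of the Andersen–Lang method, take a quasi-polynomial number of rounds in the worst case for weights of polynomial length. Corollary 14 determines the leading term of the exponent. Both bounds reflect the same fact: in a range where the two ratios change by at most a constant factor, the weight that crosses the cut and returns is at most quadratic in the weight moved.

The upper bound covers deep rounds and Improve rounds. It makes no claim about sequences that select other outputs of [14]. The lower bound covers every selection, but it needs vertex weights of superpolynomial spread. It concerns these iterations, and not the complexity of finding a terminal bipartition by other means.
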